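\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\QA}{\mathcal{QA}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\Unf}{\mathit{Unf}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\tm}{\mathit{time}}
\newcommand{\spc}{\mathit{space}}
\newcommand{\sym}[1]{\mathit{#1}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\true}{\mathtt{true}}

\title{Worst-Case Optimality of Unfolding for Terminating\\ CHR Programs without Propagation Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
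\maketitle

\begin{abstract}
Unfolding is known to be a correct transformation of Constraint Handling Rules (CHR) programs. We ask how much more could be gained by folding, or by any other transformation. Correctness is required on all goals, ground or not, and cost is the worst case over the normal derivations of the theoretical semantics.

Let $P$ be a terminating program without propagation rules. Unfolding and deletion of subsumed rules turn $P$ into finitely many \emph{reduced forms}. Let $Q$ be any CHR program that terminates on the goals of $P$ and returns only qualified answers of $P$; it may use auxiliary constraints and propagation rules. We prove that some reduced form is at least as good as $Q$ on every goal, both in rule applications and in store size. If $P$ is also confluent, it has a single reduced form, which has the same answers as $P$ and is optimal.

The restriction on propagation is necessary. Over Herbrand constraints, a terminating and confluent program with one propagation rule need not have an optimal implementation. Equality of qualified answers is undecidable for such programs, so the classical test for operational equivalence does not decide it. Without confluence, it is undecidable whether replacing a rule by its unfoldings preserves the answers, even for terminating propositional programs.
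\end{abstract}

\section{Introduction}

A transformation system rewrites a program, step by step, into a more efficient one with the same meaning. In the unfold/fold tradition \cite{BD77,TS84} unfolding usually has a preparatory role. The large gains come from defining auxiliary predicates and folding them.

CHR \cite{Fru98} is a concurrent committed-choice language whose guarded, multi-headed rules rewrite multisets of constraints. Gabbrielli, Meo and Tacchella \cite{GMT08} defined an unfolding rule for it; the journal version is \cite{GMTW15}. They proved that adding an unfolded rule preserves the qualified answers of every goal, and gave sufficient conditions for deleting the original rule. They left open how far these conditions can be relaxed, how to add folding, and how much a program can be improved by transformation. They also asked whether the semantic redundancy check of \cite{AF04} has a syntactic counterpart.

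In this paper we determine the best worst-case cost that \emph{any} transformation can reach, starting from a terminating program $P$ without propagation rules. Say that $Q$ \emph{implements} $P$ if, on every goal over the predicates of $P$, it terminates and returns only answers that $P$ can return. Nothing else is assumed about the CHR program $Q$. Unfolding $P$ and deleting subsumed rules gives a finite set of implementations, which we call the reduced forms of $P$. Theorem~\ref{thm:main} states that for every implementation $Q$ there is a reduced form each of whose derivations is a subsequence of a derivation of $Q$.

When $P$ is confluent the reduced form is unique and has exactly the answers of $P$. On each goal it then minimizes the worst-case number of rule applications and the worst-case store size, with no constant factor lost. Folding and auxiliary constraints cannot improve on it. Two such programs have the same answers exactly when they have the same reduced form. When $P$ is not confluent, a reduced form may return only some of the answers of $P$.

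The main difficulty comes from the propagation rules of $Q$. Their history is a memory that does not show in the answers. After computing an answer, $Q$ may thus be in a state that behaves differently from the same answer given as a goal. We prove that the rules able to leave such a trace can be deleted from any implementation.

We then examine the hypotheses. If the source program has even one propagation rule, it can hide a whole computation from all goals. Over Herbrand constraints this gives a terminating and confluent program with no optimal implementation (Theorem~\ref{thm:blum}). It also makes equality of answers undecidable for terminating and confluent programs (Theorem~\ref{thm:undec}), in contrast with the usual reading of the equivalence test of Abdennadher and Fr\"uhwirth \cite{AF99}. If the competitor may use the local token stores of \cite{GMT08}, which are not part of ordinary CHR, it can be exponentially faster (Proposition~\ref{prop:local}). Finally, without confluence one cannot decide whether a replacement preserves all the answers (Theorem~\ref{thm:nonconf}).

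Sections~\ref{sec:prelim} and~\ref{sec:sem} give the syntax and the semantics. Section~\ref{sec:unf} introduces the transformations, and Section~\ref{sec:repl} treats rule replacement and reduced forms. Section~\ref{sec:opt} proves optimality and Section~\ref{sec:hyp} contains the negative results. Related work is discussed in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We fix a first order theory $CT$, common to all the programs being compared. \emph{Built-in constraints} are formed from atomic ones, including equations, $\true$ and $\false$, by conjunction and existential quantification. We write $c\models d$ if $CT$ entails $c\rightarrow d$, and we identify constraints that entail each other. A constraint $c$ is \emph{consistent} if $c\not\models\false$. Decidability of $\models$ is needed only where we claim that something can be computed.

The letters $x,y,z,w$ denote tuples of variables, and $[k]=\{1,\dots,k\}$. A \emph{CHR atom} is an atom with a user-defined predicate. For a sequence $H$ of CHR atoms, $\arg(H)$ is the concatenation of their arguments.

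\subsection{CHR syntax}

\begin{definition}[Programs]
A \emph{program} is a finite set of rules, with distinct names, of the form
\[ r\,@\,H_1\setminus H_2\Leftrightarrow D\mid B,C. \]
The head $H=(H_1,H_2)$ is a nonempty sequence of CHR atoms, $B$ is a sequence of CHR atoms, and the guard $D$ and the constraint $C$ are built-in. If $H_1$ is empty, $r$ is a \emph{simplification} rule, written $H\Leftrightarrow D\mid B,C$. If $H_2$ is empty, $r$ is a \emph{propagation} rule, written $H\Rightarrow D\mid B,C$. A program is \emph{propagation-free} if it has no propagation rules.
\end{definition}

Rules with inconsistent guards never apply, and we assume that there are none. Programs have no local token stores, except in Section~\ref{sec:local}.

\section{CHR operational semantics}\label{sec:sem}

We use the theoretical semantics $\omega_t$ \cite{DSGH04}, with the two conventions of \cite{GMT08}. Atoms receive an identifier when they are created. Derivations are \emph{normal}: pending built-in constraints are solved before the next rule is applied. Neither convention changes the qualified answers \cite[Sections 3 and 4]{GMT08}. A transition below is thus one rule application. As in \cite{GMTW15}, it also adds the guard to the store.

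It is convenient to keep the arguments of the atoms in the built-in store, with local variables quantified.

\begin{definition}[States]
A \emph{state} is a triple $\sigma=\la I,c,T\ra$, where:
\begin{itemize}
\item $I$ is a finite set of identifiers, each labelled by a CHR predicate. Each $i\in I$ has its own tuple $z_i$ of reserved variables, which stand for its arguments.
\item $c$ is a built-in constraint. Its free reserved variables are among the $z_i$ with $i\in I$, and its other free variables are called \emph{global}.
\item $T$, the \emph{history}, is a set of \emph{tokens} $r@h$, with $r$ a propagation rule and $h$ a sequence of distinct elements of $I$.
\end{itemize}
A state is \emph{failed} if $c$ is inconsistent. We write $\sigma\cong\sigma'$ if both states are failed or they differ by a renaming of identifiers. A \emph{goal} is a state with empty history, and $\goal(\sigma)=\la I,c,\emptyset\ra$. A \emph{$\Sigma$-goal} is a goal whose labels belong to the set $\Sigma$.
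\end{definition}

We work up to $\cong$, except that within a derivation identifiers are kept fixed and are never reused. A sequence $h$ of $k$ distinct identifiers is also viewed as an injective map on $[k]$, and $z_h$ is the concatenation of $z_{h(1)},\dots,z_{h(k)}$. We write $T|_I$ for the set of tokens of $T$ whose identifiers all lie in $I$.

\begin{definition}[Patterns]
A \emph{pattern} $\pi=(p_1(x_1),\dots,p_k(x_k)\mid g)$ consists of $k\ge1$ CHR atoms, whose arguments $x=(x_1,\dots,x_k)$ are distinct variables, and a consistent built-in constraint $g(x)$ with no other free variables. An \emph{occurrence} of $\pi$ in a non-failed state $\la I,c,T\ra$ is an injective map $h:[k]\to I$ such that $h(j)$ has label $p_j$ for each $j$, and $c\models g(z_h)$. The \emph{generic goal} of $\pi$ is
\[ G_\pi=\la\, [k],\ g(x)\wedge z_1=x_1\wedge\dots\wedge z_k=x_k,\ \emptyset\,\ra, \]
where $j$ has label $p_j$ and the variables $x$ are global.
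\end{definition}

Let $r@H_1\setminus H_2\Leftrightarrow D\mid B,C$ be a rule with head $H$ and variables $w$. Its pattern $\pi_r$ has the predicates of $H$ and the constraint $g_r$ below, and its \emph{effect} is $e_r$:
\[ g_r(x)=\exists w\,(x=\arg(H)\wedge D),\qquad
   e_r(x,y)=\exists w\,(x=\arg(H)\wedge D\wedge C\wedge y=\arg(B)). \]

\begin{definition}[Transitions]
Let $h=(h_1,h_2)$ be an occurrence of $\pi_r$ in $\la I,c,T\ra$, split according to $H_1,H_2$, with $r@h\notin T$. Let $b$ be a sequence of new identifiers labelled by the predicates of $B$, and let $I'=(I\setminus h_2)\cup b$. \emph{Firing} $r@h$ gives the transition
\[ \la I,c,T\ra\ \to\ \la\, I',\ \exists z_{h_2}(c\wedge e_r(z_h,z_b)),\ (T\cup\{r@h\})|_{I'}\,\ra . \]
We write $\to_P$ for the transitions that use rules of $P$. A state with no such transition is \emph{$P$-final}; in particular, failed states are final. A derivation is \emph{complete} if it ends in a final state.
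\end{definition}

A program is \emph{terminating} if no state has an infinite derivation. It is \emph{confluent} if any two states reachable from the same state have a common descendant, up to $\cong$. These correspond to normal termination and normal confluence in \cite{GMT08}. For a propagation-free program all states are goals.

\begin{definition}[Answers and cost]
The set of \emph{qualified answers} of a goal $G$ is
\[ \QA_P(G)=\{\goal(\sigma)\mid G\to_P^*\sigma\text{ and $\sigma$ is $P$-final}\}. \]
We denote by $\tm_P(G)$ the supremum of the lengths of the derivations from $G$, and by $\spc_P(G)$ the supremum of the number of CHR atoms in the non-failed states reachable from $G$.
\end{definition}

Thus failure counts as an answer, and multiplicities of atoms matter. A state has finitely many successors. By K\"onig's lemma, $\QA_P(G)$ and $\tm_P(G)$ are finite when $G$ has no infinite derivation.

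\begin{definition}[Implementations]
Fix a set $\Sigma$ containing the CHR predicates of $P$. A program $Q$, over any predicates, \emph{implements} $P$ if for every $\Sigma$-goal $G$ there is no infinite $Q$-derivation from $G$, and $\QA_Q(G)\subseteq\QA_P(G)$. The two programs are \emph{equivalent} if $\QA_Q(G)=\QA_P(G)$ for every $\Sigma$-goal $G$.
\end{definition}

A goal $B,C$ in the usual syntax is the state $\la b,\,C\wedge z_b=\arg(B),\,\emptyset\ra$. Every goal in our sense arises from one of these by quantifying some global variables. Such a quantification commutes with transitions and preserves finality. The last definition is therefore unchanged if $G$ ranges only over the usual goals.

\subsection{Occurrences and monotonicity}

Write $\pi'\sqsubseteq\pi$ if $\pi'$ occurs in $G_\pi$, and $\pi'\sim\pi$ if $\pi'\sqsubseteq\pi\sqsubseteq\pi'$.

\begin{lemma}\label{lem:occ}
\begin{enumerate}
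\item If $f$ is an occurrence of $\pi'$ in $G_\pi$ and $h$ is an occurrence of $\pi$ in $\sigma$, then $h\circ f$ is an occurrence of $\pi'$ in $\sigma$. In particular $\sqsubseteq$ is a preorder.
\item If $\pi'\sim\pi$, every occurrence $f$ of $\pi'$ in $G_\pi$ is a bijection, and $f^{-1}$ is an occurrence of $\pi$ in $G_{\pi'}$. So the two patterns differ only in the order of the atoms and the names of the variables.
\item An occurrence persists along a derivation as long as its identifiers are present and the state is not failed. Hence, if $r@h$ is a token of a non-failed state reachable from a goal, $h$ is an occurrence of $\pi_r$ in that state.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $g,g'$ be the constraints of $\pi,\pi'$ and $c$ that of $\sigma$. We have $g(x)\models g'(x_f)$, so $c\models g(z_h)\models g'(z_{h\circ f})$.

(2) Take an occurrence $f'$ of $\pi$ in $G_{\pi'}$. Both maps are injective, so $f\circ f'$ is a permutation, of order $n$ say. Then $f^{-1}=f'\circ(f\circ f')^{n-1}$, which is an occurrence by (1).

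(3) A transition only adds a conjunct and quantifies the arguments of the removed atoms.
\end{proof}

The next lemma is the monotonicity property of CHR \cite{Abd97,AFM99}, in a form that keeps track of identifiers and tokens.

\begin{lemma}[Lifting]\label{lem:lift}
Let $G_\pi=\tau_0\to_Q\dots\to_Q\tau_n$, with $\tau_i=\la J_i,d_i,T_i\ra$, and let $h$ be an occurrence of $\pi$ in $\sigma=\la I,c,T\ra$. Rename so that $h$ is the identity on $[k]$, and so that neither $x$ nor the identifiers created in the derivation occur in $\sigma$. Assume that nothing fired in the derivation belongs to $T$. Let $c'$ be $c$ with $z_h$ replaced by $x$, and put
\[ I_i=(I\setminus[k])\cup J_i,\qquad \sigma_i=\la\, I_i,\ \exists x\,(c'\wedge d_i),\ T|_{I_i}\cup T_i\,\ra. \]
Then $\sigma_0=\sigma$. For $i<n$, if $\sigma_i$ is failed so is $\sigma_{i+1}$, and otherwise $\sigma_i\to_Q\sigma_{i+1}$. In particular $\sigma\to_Q^+\sigma_n$ when $n\geq1$.
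\end{lemma}
\begin{proof}
Since $c\models g(z_h)$, we have $\sigma_0=\sigma$. Suppose that the step from $\tau_i$ fires $r@f$, removes $f_2$ and creates $b$. The variables $z_f,z_b$ do not occur in $c'$, and $x$ does not occur in $g_r(z_f)$ or $e_r(z_f,z_b)$. So the constraint $c_i$ of $\sigma_i$ satisfies
\[ c_i\models g_r(z_f),\qquad c_{i+1}=\exists z_{f_2}(c_i\wedge e_r(z_f,z_b)). \]
If $c_i$ is inconsistent, so is $c_{i+1}$. Otherwise $f$ is an occurrence of $\pi_r$ in $\sigma_i$ and $r@f\notin T\cup T_i$. Firing it gives $\sigma_{i+1}$.
\end{proof}

The goal $\goal(\sigma_n)$ depends only on $G=\goal(\sigma)$, on $h$ and on the $\cong$-class of $A=\goal(\tau_n)$. We denote it by $G[h\leftarrow A]$. Note that $G[h\leftarrow G_\pi]=G$.

If $A=\la J,d,\emptyset\ra$, we write $\pi\Leftrightarrow A$ for the simplification rule with the head and guard of $\pi$, whose body consists of the atoms of $J$ and the constraint $d$. Here the reserved variables of $A$ become local variables of the rule. Firing this rule at $h$ in $G$ gives exactly $G[h\leftarrow A]$.

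\section{The unfolding rule}\label{sec:unf}

In this section and the next, programs are propagation-free. Let $A_r$ be the result of firing a rule $r$ in $G_{\pi_r}$ at the identity occurrence. By Lemma~\ref{lem:lift}, $r$ has the same transitions as $\pi_r\Leftrightarrow A_r$, and we identify the two rules. We also ignore the order of head atoms. In particular, the kept atoms $H_1$ of a rule are simply repeated in its body, where they become available for unfolding.

We need only the case of the unfolding rule of \cite{GMT08} that leaves the guard unchanged. We state its matching condition by entailment.

\begin{definition}[Unfolding]\label{def:unf}
Let $r@H\Leftrightarrow D\mid K,S,C$ and $v@H'\Leftrightarrow D'\mid B',C'$ be rules of a program, renamed apart. Here $K,S$ are sequences of CHR atoms, and $S$ has the same predicates as $H'$. Let $E$ be $\arg(S)=\arg(H')\wedge D'$, and let $w'$ be the variables of $v$. If $D\wedge C$ is consistent and entails $\exists w'E$, then
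\[ H\Leftrightarrow D\mid K,B',\ C\wedge E\wedge C' \]
is an \emph{unfolding} of $r$.
\end{definition}

The condition says that $S$ gives an occurrence of $\pi_v$ in $A_r$, and the new body is the result of firing $v$ there. So the unfoldings of $\pi\Leftrightarrow A$ in $P$ are exactly the rules $\pi\Leftrightarrow A'$ with $A\to_P A'$.

\begin{definition}[Transformation steps]
A rule $r'$ \emph{subsumes} $r$ if $\pi_{r'}\sqsubseteq\pi_r$. An \emph{addition} adds an unfolding of a rule to the program. A \emph{deletion} removes a rule that is subsumed by another rule of the program. A \emph{replacement} adds an unfolding of $r$ and then deletes $r$.
\end{definition}

Subsumption looks at heads and guards only. The correctness of these steps rests on the following notion.

\begin{definition}[Contraction]
$P'$ is a \emph{contraction} of $P$ if ${\to_{P'}}\subseteq{\to_P^+}$ and every rule of $P$ is subsumed by a rule of $P'$.
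\end{definition}

\begin{proposition}\label{prop:contr}
Let $P$ be terminating and propagation-free.
\begin{enumerate}
\item Any sequence of additions and deletions yields a contraction of $P$.
\item A contraction $P'$ of $P$ is terminating, has the same final states as $P$, and implements $P$. If $P$ is confluent, $P'$ is confluent and equivalent to $P$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Being a contraction is transitive, and a deletion clearly gives one. For an added rule $\pi\Leftrightarrow A'$ we have $G_\pi\to_P A\to_P A'$. By Lemma~\ref{lem:lift}, each of its transitions belongs to $\to_P^+$.

(2) The inclusion ${\to_{P'}}\subseteq{\to_P^+}$ gives termination, and shows that $P$-final states are $P'$-final. The converse follows from subsumption and Lemma~\ref{lem:occ}(1). Hence $\emptyset\ne\QA_{P'}(G)\subseteq\QA_P(G)$ for all $G$. If $P$ is confluent, the last set has one element, and the remaining claims follow.
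\end{proof}

\section{Safe rule replacement}\label{sec:repl}

Let $\Unf_P(r)$ be the set of all unfoldings of $r$ in the sense of \cite{GMTW15}, including those that strengthen the guard. Each transition of such a rule is a sequence of one or two transitions of $P$ \cite[Proposition 6]{GMTW15}. The next result therefore applies to $U=\Unf_P(r)$.

\begin{proposition}\label{prop:exact}
Let $P$ be terminating, confluent and propagation-free, let $r\in P$, and let $U$ be a finite set of simplification rules with ${\to_U}\subseteq{\to_P^+}$. Then $P'=(P\setminus\{r\})\cup U$ is equivalent to $P$ if and only if some rule of $P'$ subsumes $r$.
\end{proposition}
\begin{proof}
If some rule subsumes $r$, then $P'$ is a contraction of $P$. Otherwise $G_{\pi_r}$ is $P'$-final, so it is its own answer in $P'$. It is not an answer in $P$, because $r$ applies to it.
\end{proof}

By Lemma~\ref{lem:occ}(2), a rule $r'\in\Unf_P(r)$ subsumes $r$ only if $g_{r'}=g_r$. So, for these programs, the weak safety condition of \cite{GMT08} (some unfolding has a guard equivalent to that of $r$) is also necessary, unless another rule of $P$ already subsumes $r$.

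We now describe where repeated replacement ends. Among the patterns of the rules of $P$, consider the $\sqsubseteq$-minimal ones, and choose one from each $\sim$-class. We call the resulting list $\pi_1,\dots,\pi_m$ the \emph{basis} of $P$.

\begin{definition}[Reduced forms]
Let $P$ be terminating and propagation-free, with basis $\pi_1,\dots,\pi_m$. A \emph{reduced form} of $P$ is a program
\[ \{\pi_1\Leftrightarrow A_1,\ \dots,\ \pi_m\Leftrightarrow A_m\}\qquad\text{with }A_j\in\QA_P(G_{\pi_j})\text{ for all }j. \]
The set of reduced forms is denoted by $\Red(P)$.
\end{definition}

This set is finite and nonempty, and it is computable if $\models$ is decidable. When $P$ is confluent it has a single element, which we denote by $P^*$.

\begin{proposition}\label{prop:red}
Let $P$ be terminating and propagation-free.
\begin{enumerate}
\item Every reduced form is obtained from $P$ by additions and deletions, and hence implements $P$.
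\item Every sequence of replacements and deletions from $P$ is finite, and every maximal one ends in a reduced form.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Take a derivation $G_{\pi_j}\to_P A^1\to_P\dots\to_P A^n=A_j$; here $n\ge1$ since $G_{\pi_j}$ is not final. The rule $r$ used first has $\pi_r\sqsubseteq\pi_j$, so $\pi_r\sim\pi_j$ by minimality. By Lemma~\ref{lem:occ}(2), $r$ is the rule $\pi_j\Leftrightarrow A^1$. Successive additions produce $\pi_j\Leftrightarrow A^2,\dots,\pi_j\Leftrightarrow A^n$. After doing this for every $j$, delete all the rules but the $m$ required ones, which subsume them.

(2) All programs in the sequence are contractions of $P$. So each step decreases the sum of $1+\tm_P(A_r)$ over the rules $r$ of the current program, and the sequence is finite.

Let $P'$ end a maximal sequence. Its patterns are patterns of $P$, they are pairwise incomparable, and every pattern of $P$ lies above one of them. So they form the basis, up to $\sim$. For $r\in P'$ the goal $A_r$ is reachable from $G_{\pi_r}$ in $P$. It is $P'$-final, because $r$ has no unfolding, and hence $P$-final.
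\end{proof}

\begin{example}
Over Herbrand constraints, consider the program
\[ f(s(X))\Leftrightarrow f(X),f(X).\qquad\qquad f(X),f(X)\Leftrightarrow f(X). \]
Every derivation can be completed only by stripping the leading symbols $s$ and removing duplicates, and the program is terminating and confluent. The goal $f(s^n(0))$ has a derivation of length at least $2^n-1$. In the reduced form the first rule becomes $f(s(X))\Leftrightarrow f(X)$, and the same goal takes $n$ steps.
\end{example}

\section{Optimality of the reduced forms}\label{sec:opt}

Throughout this section $P$ is terminating and propagation-free, and its predicates are in $\Sigma$.

An implementation $Q$ must rewrite each generic goal $G_{\pi_j}$ to one of its answers. We would like to lift these derivations one after the other, so as to make $Q$ follow a reduced form. The obstacle is that one lifted derivation may leave tokens which block the next. For instance, the program $\{a,b\Leftrightarrow c\}$ is implemented by adding to it the rules $a\Rightarrow t$ and $t\Leftrightarrow\true$, with $t\notin\Sigma$. The goal $a$ then ends with a token that its answer does not show.

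\begin{definition}[Idle rules]
A pattern $\pi$ is \emph{idle} if its predicates are in $\Sigma$ and $G_\pi$ is $P$-final. A rule is idle if its pattern is.
\end{definition}

By Lemma~\ref{lem:occ}(1), every pattern that occurs in a $P$-final $\Sigma$-goal is idle. So only idle rules can leave tokens on an answer. We show that they can be deleted.

Suppose that $Q$ implements $P$ and has idle rules. Choose a pattern $\pi$, with $k$ atoms, that is $\sqsubseteq$-minimal among their patterns. Put
\[ \Pi=\{\rho\in Q\mid\pi_\rho\sim\pi\},\qquad
   F=\{\rho@f\mid\rho\in\Pi,\ f\text{ an occurrence of $\pi_\rho$ in }G_\pi\}. \]
The only answer of $G_\pi$ is $G_\pi$ itself. The first lemma shows that $Q$ returns the original atoms, and cannot exchange them for new copies.

\begin{lemma}\label{lem:same}
Every complete $Q$-derivation from $G_\pi=\la[k],d_0,\emptyset\ra$ ends in the state $\la[k],d_0,F\ra$, with the same identifiers.
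\end{lemma}
\begin{proof}
Let $\tau_0\to\dots\to\tau_n$ be such a derivation, with $\tau_i=\la J_i,d_i,T_i\ra$, and put $J=J_n$. Since $Q$ implements $P$, we have $\goal(\tau_n)\cong G_\pi$. So $\tau_n$ is not failed, and it has an occurrence of $\pi$ with image $J$. We first observe the following.

\begin{quote}
$(*)$ If the step from $\tau_i$ fires $\rho@f$ and the image of $f$ lies in $J$, then $\rho\in\Pi$, and $\tau_i$ has an occurrence of $\pi$ with image $J$.
\end{quote}

Indeed, $f$ persists until $\tau_n$, so $\pi_\rho\sqsubseteq\pi$. Then $\rho$ is idle, and minimality gives $\pi_\rho\sim\pi$. Composing $f$ with an occurrence of $\pi$ in $G_{\pi_\rho}$ gives an occurrence of $\pi$ in $\tau_i$. Its image has $k$ elements and lies in $J$, so it is $J$.

Suppose that $J\neq[k]$; we construct an infinite derivation. Call an occurrence \emph{fresh} if no token of the state has all its identifiers in the image of the occurrence. Let $l$ be the least index such that $\tau_l$ has an occurrence $h'$ of $\pi$ with image $J$. Then $l\ge1$, and $h'$ is fresh in $\tau_l$ by $(*)$.

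Now let $\sigma=\la I,c,T\ra$ be any state with a fresh occurrence $h$ of $\pi$, and rename as in Lemma~\ref{lem:lift}. The only identifiers shared by $\sigma$ and the derivation are those in $[k]$. As $h$ is fresh, nothing fired in the derivation is in $T$, and the lemma gives states $\sigma_0,\dots,\sigma_n$. We have
\[ \goal(\sigma_n)\cong\goal(\sigma)[h\leftarrow G_\pi]=\goal(\sigma). \]
So none of these states is failed, and $\sigma\to_Q^+\sigma_l$. The constraint of $\sigma_l$ entails $\exists x\,d_l$, so $h'$ is an occurrence of $\pi$ in $\sigma_l$. It is again fresh. No token of $T_l$ lies within $J$, by the choice of $l$. No token of $T$ does either, because $J\cap I\subseteq[k]$ and $h$ is fresh.

Thus every state with a fresh occurrence of $\pi$ has a nonempty derivation to another such state. Starting from the $\Sigma$-goal $G_\pi$ we get an infinite derivation, which is impossible. Hence $J=[k]$.

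No atom of $[k]$ is ever removed, so $d_n\models d_0$. In particular $d_n\models z=x$, where $z=(z_1,\dots,z_k)$. From $\goal(\tau_n)\cong G_\pi$ we get $\exists z\,d_n=g(x)$. Therefore $d_n=(g(x)\wedge z=x)=d_0$. Finally $T_n\subseteq F$ by $(*)$ and Lemma~\ref{lem:occ}(3), and $F\subseteq T_n$ because $\tau_n$ is final.
\end{proof}

\begin{lemma}\label{lem:delete}
The program $Q\setminus\Pi$ implements $P$.
\end{lemma}
\begin{proof}
Termination is inherited from $Q$. Let $\sigma=\la I,c,T\ra$ end a complete $(Q\setminus\Pi)$-derivation from a $\Sigma$-goal $G$. It suffices to show that $\goal(\sigma)\in\QA_Q(G)$. This is clear if $\sigma$ is failed, so assume that it is not. Note that $T$ has no token of a rule in $\Pi$.

For an occurrence $h$ of $\pi$ in $\sigma$ put $F_h=\{\rho@(h\circ f)\mid\rho@f\in F\}$. Lemma~\ref{lem:occ}(1,2) gives two facts about these sets.

First, they cover all the tokens $\rho@h''$ where $\rho\in\Pi$ and $h''$ is an occurrence of $\pi_\rho$ in $\sigma$. To see this, take any $\rho@f\in F$ and put $h=h''\circ f^{-1}$.

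Second, any two of them are equal or disjoint. Suppose that $h\circ f=h'\circ f'$ with $\rho@f,\rho@f'\in F$. Then $h'=h\circ u$, where $u=f\circ f'^{-1}$ is an occurrence of $\pi$ in $G_\pi$. So $F_{h'}\subseteq F_h$, and the other inclusion is symmetric.

Suppose that $\sigma\to_Q^*\la I,c,T\cup W\ra$, where $W$ is a union of sets $F_h$; initially $W=\emptyset$. If some $F_h$ is not contained in $W$, it is disjoint from $T\cup W$. Take a complete $Q$-derivation from $G_\pi$. By Lemma~\ref{lem:same}, the tokens that it fires within $[k]$ are exactly those of $F$. So it can be lifted along $h$, and the lifted derivation ends in $\la I,c,T\cup W\cup F_h\ra$.

After finitely many repetitions $W$ contains every $F_h$, and all the rules of $\Pi$ are blocked. No other rule has become applicable, since $I$ and $c$ are unchanged and the history has only grown. We have reached a $Q$-final state whose answer is $\goal(\sigma)$.
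\end{proof}

We can now prove the main result.

\begin{theorem}[Optimality]\label{thm:main}
Let $P$ be terminating and propagation-free, and let $Q$ be any CHR program that implements $P$. There is a reduced form $R\in\Red(P)$ such that, for every $\Sigma$-goal $G$,
\[ G\to_R G'\quad\text{implies}\quad G\to_Q^+G'. \]
Consequently, for every $\Sigma$-goal $G$,
\[ \tm_R(G)\le\tm_Q(G)\qquad\text{and}\qquad\spc_R(G)\le\spc_Q(G). \]
Moreover, every pattern of $R$ is, up to $\sim$, a pattern of $Q$, so $R$ has at most as many rules as $Q$.
\end{theorem}
\begin{proof}
Let $Q_0$ be a minimal subset of $Q$ that implements $P$. By Lemma~\ref{lem:delete}, applied to $Q_0$, it has no idle rules.

Let $\tau$ be a non-failed $Q_0$-final state reachable from a $\Sigma$-goal. We claim that its history is empty. If it contained $\rho@f$, then $\pi_\rho$ would occur in $\goal(\tau)$ by Lemma~\ref{lem:occ}(3). But $\goal(\tau)$ is an answer of $P$, hence a $P$-final $\Sigma$-goal, and $\rho$ would be idle.

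For each pattern $\pi_j$ of the basis choose a complete $Q_0$-derivation $\delta_j$ from $G_{\pi_j}$. By the claim, its last state is, up to $\cong$, a goal $A_j\in\QA_P(G_{\pi_j})$. The derivation is not empty, because $G_{\pi_j}$ is not $P$-final. Let $R=\{\pi_j\Leftrightarrow A_j\mid j\in[m]\}$.

A transition of $R$ has the form $G\to G[h\leftarrow A_j]$. The history of $G$ is empty, so $\delta_j$ can be lifted along $h$. The lifted derivation is nonempty and ends in $G[h\leftarrow A_j]$, which is again a $\Sigma$-goal. This proves the implication. By induction, every $R$-derivation from a $\Sigma$-goal is a subsequence of a $Q$-derivation from that goal, and the two inequalities follow.

Finally, let $\rho_j$ be the first rule used in $\delta_j$, so that $\pi_{\rho_j}\sqsubseteq\pi_j$. Its head predicates are in $\Sigma$ and it is not idle. Hence some pattern of $P$ lies below $\pi_{\rho_j}$, and minimality of $\pi_j$ gives $\pi_{\rho_j}\sim\pi_j$. The rules $\rho_j$ are distinct because the $\pi_j$ are pairwise incomparable.
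\end{proof}

\begin{corollary}\label{cor:conf}
Let $P$ be terminating, confluent and propagation-free.
\begin{enumerate}
\item Every maximal sequence of replacements and deletions leads from $P$ to $P^*$, which is terminating, confluent and equivalent to $P$.
\item $\tm_{P^*}(G)\le\tm_Q(G)$ and $\spc_{P^*}(G)\le\spc_Q(G)$ for every implementation $Q$ of $P$ and every $\Sigma$-goal $G$.
\item A terminating, confluent and propagation-free program $P'$ over $\Sigma$ is equivalent to $P$ if and only if $P'^*=P^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) follows from Propositions~\ref{prop:contr} and~\ref{prop:red}, and part (2) from Theorem~\ref{thm:main}. In (3), equality of the reduced forms implies equivalence by (1).

Conversely, a goal $G$ is $P$-final exactly when $G\in\QA_P(G)$. So equivalent programs have the same final $\Sigma$-goals, and each pattern of either program lies above a pattern of the other. Their bases then agree up to $\sim$, and so do the answers of the generic goals.
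\end{proof}

The theorem also gives lower bounds that hold for all implementations.

\begin{example}
Over the ordered rationals, let $P$ be the exchange sort rule \cite{Fru15}
\[ a(I,V),\,a(J,W)\Leftrightarrow I>J\wedge V<W\mid a(I,W),\,a(J,V). \]
A step only permutes the values among the atoms. Under any solution of the initial constraint it increases the sum of the products index $\times$ value, so $P$ terminates. The generic goal has one transition, and its result is final. Hence $\Red(P)=\{P\}$. On a reversed array of length $n$, adjacent exchanges give a derivation of length $n(n-1)/2$. So \emph{every} implementation of $P$ has a derivation at least this long on that goal, whatever auxiliary constraints it uses.
\end{example}

\section{Propagation, token stores and confluence}\label{sec:hyp}

In this section $CT$ is Clark's equality theory over a signature containing the function symbols that we use. We write $\bar n$ for the numeral $s^n(0)$. In a non-failed state the arguments of the atoms can be read as terms, and heads are matched by the usual instance relation.

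\subsection{Propagation rules in the source program}

The test of \cite{AF99}, recalled in \cite[Section 4.5]{Fru15}, compares two terminating and confluent programs by running the head and guard of each of their rules in both programs. With a propagation rule, agreement on these goals does not imply agreement on all goals.

\begin{example}\label{ex:test}
Let $P$ be the program
\[ p(N)\Rightarrow m(N).\qquad p(N),p(N')\Leftrightarrow\false.\qquad p(N),m(X),m(Y)\Leftrightarrow\false. \]
Let $P'$ be $P$ together with $p(N)\setminus m(a)\Leftrightarrow m(b)$. Both programs terminate, and both are confluent by Lemma~\ref{lem:caps} below. In both, the goal $p(N)$ has the answer $p(N),m(N)$, and the heads of the other three rules fail. However, the goal $p(a)$ has the answer $p(a),m(a)$ in $P$ and the answer $p(a),m(b)$ in $P'$.
\end{example}

In this example the rules for $m$ run only in the presence of $p$, and a goal that supplies both $p$ and $m$ fails. A computation carried out inside $m$ therefore cannot be started halfway by any goal that succeeds.

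\begin{definition}[Capsules]
A \emph{capsule} is a program consisting of a rule $p(N)\Rightarrow m(t_0)$, the two failing rules of Example~\ref{ex:test}, and finitely many rules $p(N)\setminus m(u)\Leftrightarrow m(u')$, abbreviated $u\leadsto u'$. We require that:
\begin{itemize}
\item the terms $u$ do not contain $N$ and, when renamed apart, are pairwise non-unifiable;
\item every variable in the body of a rule occurs in its head.
\end{itemize}
For capsules we take $\Sigma=\{p,m\}$.
\end{definition}

\begin{lemma}\label{lem:caps}
Every capsule is confluent. A goal without $p$-atoms is final. A $\Sigma$-goal with a $p$-atom and any further atom has failure as its only answer.
\end{lemma}
\begin{proof}
No rule applies without a $p$-atom, and a non-failing transition neither creates nor removes one. If a state has two $p$-atoms, all its descendants can fail.

Suppose that it has exactly one. Count its $m$-atoms, adding one if the propagation rule has not yet fired on the $p$-atom. Non-failing transitions preserve this count. If it is at least two, all descendants can fail. If it is at most one, every descendant has at most one transition. All the claims follow.
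\end{proof}

Let $M$ be a deterministic counter machine that computes a total function with values in $\{0,1\}$. Let $\Phi_M(n)$ be the number of instructions that it executes on input $n$, including the final halt. Code a configuration as the list of numerals formed by the instruction number and the counters, and let $\sym{init}(Y)$ be the initial configuration for input $Y$.

Each increment or test-and-decrement instruction is described by one or two pairs $(u,u')$ of terms, giving a configuration and its successor. The halting configurations are described by terms $u_0$ and $u_1$, according to whether the output counter is zero or positive. All these left-hand terms are pairwise non-unifiable. The capsule $E(M)$ has $t_0=\sym{rd}(N,0,0)$ and the rules
\[
\begin{array}{rcll}
\sym{rd}(s(X),Y,K)&\leadsto&\sym{rd}(X,s(Y),K)\\
\sym{rd}(0,Y,K)&\leadsto&\sym{run}(\sym{init}(Y),K,K)\\
\sym{run}(u,s(L),K)&\leadsto&\sym{run}(u',L,K)&\text{for each pair }(u,u')\\
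\sym{run}(u_b,s(L),K)&\leadsto&\sym{out}(\bar b)&\text{for }b=0,1\\
\sym{run}(U,0,K)&\leadsto&\sym{rd}(N,0,s(K))&\text{(restart).}
\end{array}
\]
It reads the input, runs $M$ for $K$ steps, and restarts with a larger $K$ if necessary. The restarts ensure termination even from configurations that $M$ never reaches.

\begin{lemma}\label{lem:EM}
$E(M)$ is terminating and confluent. If $M$ computes $f$, the answer of $p(\bar n)$ is $p(\bar n),m(\sym{out}(\overline{f(n)}))$, and
\[ \tm_{E(M)}(p(\bar n))\le\gamma(n,\Phi_M(n)),\qquad\text{where }\gamma(n,t)=1+(t+1)(n+t+2). \]
If $M$ and $M'$ compute the same function, $E(M)$ and $E(M')$ are equivalent.
\end{lemma}
\begin{proof}
Suppose that some state has an infinite derivation. Its finitely many $p$-atoms never change, and no variable of the state is ever bound. The propagation rule fires finitely often, so some $m$-atom is rewritten infinitely many times in succession. Between restarts, first the first argument of $\sym{rd}$ and then the second argument of $\sym{run}$ decrease. So this chain has infinitely many restarts.

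Consider a round between two consecutive restarts. It begins with $\sym{rd}(t,0,K)$, where $t$ is the argument of a $p$-atom. To reach the next restart we need $t=\bar n$ and $K=\bar k$ with $k<\Phi_M(n)$. But $k$ grows at each round and $n$ ranges over a finite set, a contradiction. Confluence follows from Lemma~\ref{lem:caps}.

From $p(\bar n)$ the program performs the rounds $k=0,\dots,\Phi_M(n)$, each of at most $n+k+2$ steps. This gives the answer and the bound.

By Lemma~\ref{lem:caps}, the only other goals whose answers could depend on $M$ are of the form $p(t)$ with $t$ not a numeral. Write $t=s^j(t')$ with $j$ maximal. The answer is then $p(t),m(\sym{rd}(t',\bar\jmath,0))$, for every $M$.
\end{proof}

\begin{theorem}\label{thm:undec}
Consider the terminating and confluent programs over Herbrand constraints that have exactly one propagation rule, with a single head. No algorithm, given two such programs, halts exactly when they are equivalent. This remains true for pairs of the form $P$ and $(P\setminus\{r\})\cup\Unf_P(r)$.
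\end{theorem}
\begin{proof}
Given a Turing machine $Z$, let $M$ output $1$ on input $n$ exactly when $Z$ halts within $n$ steps. Let $P=E(M)$ and let $r$ be its rule for $u_1$. The body of $r$ has no $p$-atom, while every head has one, so $\Unf_P(r)=\emptyset$. The program $P\setminus\{r\}$ is a terminating capsule. It differs from $P$ in its answers precisely on the goals $p(\bar n)$ for which $M$ outputs $1$. So the two programs are equivalent exactly when $Z$ never halts.
\end{proof}

In particular, no effective and answer-preserving transformation system connects all the equivalent programs of this class. Optimality fails as well. We use the speed-up theorem of Blum \cite{Blu67}, for the step count of counter machines. It states that for every total computable $\theta(n,t)$ there is a total computable $f:\mathbb N\to\{0,1\}$ such that, for every $M$ computing $f$, some $M'$ computing $f$ satisfies $\theta(n,\Phi_{M'}(n))\le\Phi_M(n)$ for all but finitely many $n$.

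\begin{theorem}\label{thm:blum}
For every total computable $\alpha:\mathbb N\to\mathbb N$ there is a terminating and confluent program $P$ over Herbrand constraints, with one propagation rule, that has the following property. For every implementation $Q$ of $P$ there is a terminating and confluent $Q'$, equivalent to $P$, such that
\[ \alpha\bigl(\tm_{Q'}(p(\bar n))\bigr)<\tm_Q(p(\bar n))\quad\text{for all but finitely many }n. \]
\end{theorem}
\begin{proof}
We may assume that $\alpha$ is nondecreasing. From any program $Q$ we can compute a counter machine $M_Q$ that, on input $n$, simulates one derivation of $Q$ from $p(\bar n)$, chosen by a fixed strategy. If the derivation ends, $M_Q$ outputs $1$ when the last state contains $m(\sym{out}(\bar1))$, and $0$ otherwise.

Number the programs effectively. Let $\beta(n,t)$ be the maximum of $\Phi_{M_Q}(n)$ over the programs $Q$ of number at most $n$ whose simulated derivation from $p(\bar n)$ ends within $t$ steps, and $0$ if there are none. Then $\beta$ is total, computable and nondecreasing in $t$.

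Apply Blum's theorem to $\theta(n,t)=\beta(n,\alpha(\gamma(n,t)))+1$, and let $P=E(M)$ for a machine $M$ that computes the resulting $f$. If $Q$ implements $P$, then $M_Q$ computes $f$. So there is $M'$ computing $f$ such that, for all large $n$,
\[ \beta\bigl(n,\alpha(\gamma(n,\Phi_{M'}(n)))\bigr)<\Phi_{M_Q}(n)\le\beta\bigl(n,\tm_Q(p(\bar n))\bigr). \]
Hence $\alpha(\gamma(n,\Phi_{M'}(n)))<\tm_Q(p(\bar n))$. By Lemma~\ref{lem:EM} we can take $Q'=E(M')$.
\end{proof}

\subsection{Local token stores}\label{sec:local}

An \emph{annotated} rule \cite{GMT08} carries a set of tokens on the atoms of its body, which are added to the history when it fires. A token may name any rule, and blocks that rule on the corresponding atoms. Theorem~\ref{thm:main} implies that this extension cannot be compiled into ordinary CHR at a moderate worst-case cost.

\begin{proposition}\label{prop:local}
There is a terminating annotated program, over a set $\Sigma$ of predicates, whose complete derivations from $\sym{start}(\bar n)$ have length $3$ for all $n\geq1$, with the following property. Every ordinary program that terminates on the $\Sigma$-goals, and has the same answers on them, has a derivation of length at least $2^n$ from $\sym{start}(\bar n)$.
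\end{proposition}
\begin{proof}
Let $P$ be the program
\[
\begin{array}{ll}
r_1@\sym{start}(X)\Leftrightarrow \sym{work}(X),\sym{wait}(X).\quad & r_2@\sym{wait}(s(Y))\Leftrightarrow \sym{stop}.\\
r_3@\sym{work}(s(Y))\Leftrightarrow \sym{work}(Y),\sym{work}(Y).\quad & r_4@\sym{stop},\sym{work}(X)\Leftrightarrow \sym{stop}.
\end{array}
\]
For a term $t$ with $d$ leading symbols $s$, give weights $3^d+2$, $3^d$, $1$ and $0$ to $\sym{start}(t)$, $\sym{work}(t)$, $\sym{wait}(t)$ and $\sym{stop}$. Each rule decreases the total weight, so $P$ terminates. The only nontrivial overlaps are those of $r_4$ with itself and with $r_3$, and they are joined using $r_4$. So $P$ is confluent. No rule can be unfolded or deleted, hence $P^*=P$. Since $\tm_P(\sym{start}(\bar n))\ge2^n$, Theorem~\ref{thm:main} gives this bound for every ordinary implementation of $P$.

Now annotate $r_1$ with a token that blocks $r_3$ on the $\sym{work}$-atom of its body. For $n\geq1$ the only complete derivation from $\sym{start}(\bar n)$ uses $r_1,r_2,r_4$. It remains to show that the answers of all goals are unchanged.

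Apart from histories, every annotated derivation is a derivation of $P$. Suppose that one from a goal reaches a state where a token blocks $r_3$ on an atom $\sym{work}(s(t))$. The $\sym{wait}$-atom created with it is either still present, and $r_2$ applies, or it has produced $\sym{stop}$. In the second case $r_4$ applies, since no rule decreases the number of $\sym{stop}$-atoms. So the reachable final states are $P$-final, and by confluence of $P$ the answers coincide.
\end{proof}

The token used here names a simplification rule. The annotated syntax allows this, although unfolding itself never produces such a token.

\subsection{Replacement without confluence}

For a non-confluent program, a replacement gives an implementation but may lose answers. There is no effective criterion like Proposition~\ref{prop:exact} to tell when it does. The proof uses the weak computation of polynomials by Petri nets, due to Rabin (see \cite{Hac76}), with additional rules that take care of termination and of arbitrary goals.

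\begin{theorem}\label{thm:nonconf}
It is undecidable whether $P$ is equivalent to $(P\setminus\{r\})\cup\Unf_P(r)$, even when $P$ is terminating, all its rules are simplification rules without built-in constraints, all its predicates have arity zero, and $r$ has exactly one unfolding.
\end{theorem}
\begin{proof}
It is undecidable whether two polynomials $\varphi,\psi$ with natural coefficients satisfy $\psi(v)\le\varphi(v)$ for all $v\in\mathbb N^k$. Indeed, an integer polynomial $\chi$ has no root in $\mathbb N^k$ exactly when $\chi^2-1\geq0$ everywhere. This is undecidable \cite{Mat93}, and we can write $\chi^2-1=\varphi-\psi$.

\emph{A module for a polynomial.} Write $\varphi=\mu_1+\dots+\mu_m$ as a sum of monomials with coefficient $1$. The module uses shared atoms $x_1,\dots,x_k$ (inputs), $f$ (fuel), $o$ (output) and $\sym{done}$. It has private \emph{counters} $a_{l,j},a'_{l,j}$, and its remaining atoms are private \emph{control atoms}. Let $B_i$ list the counters $a_{l,j}$ such that the $j$th factor of $\mu_l$ is the $i$th variable. For $i\in[k]$, $l\in[m]$, $d$ the degree of $\mu_l$ and $j\in[d]$, the rules are
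\[
\begin{array}{ll}
\sym{in},x_i\Leftrightarrow\sym{in},B_i & \sym{in}\Leftrightarrow\sym{next}_1\\
\sym{next}_l\Leftrightarrow\sym{next}_{l+1} & \sym{next}_l\Leftrightarrow\sym{down}_{l,1}\\
\sym{down}_{l,j},a_{l,j}\Leftrightarrow\sym{down}_{l,j+1},a'_{l,j}\qquad & \sym{down}_{l,d+1},f\Leftrightarrow\sym{up}_{l,d},o\\
\sym{up}_{l,j}\Leftrightarrow\sym{down}_{l,j} & \sym{up}_{l,j}\Leftrightarrow\sym{back}_{l,j}\\
\sym{back}_{l,j},a'_{l,j}\Leftrightarrow\sym{back}_{l,j},a_{l,j} & \sym{back}_{l,j}\Leftrightarrow\sym{up}_{l,j-1}
\end{array}
\]
where $\sym{up}_{l,0}$ stands for $\sym{next}_{l+1}$. We add $q\Leftrightarrow\sym{done}$ for each private control atom $q$, and $\sym{done},y\Leftrightarrow\sym{done}$ for each input, fuel or counter atom $y$.

Write $x^v$ for $v_i$ copies of each $x_i$. The answers of $\sym{in},x^v,f^n$ are exactly
\begin{equation}\label{eq:weak}
\sym{done},o^{\,t}\qquad\text{for }0\le t\le\min(n,\varphi(v)).
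\end{equation}
Indeed, every answer has this shape for some $t\leq n$. The rules for $\mu_l$ form $d$ nested loops. The number of atoms $a_{l,j}$ and $a'_{l,j}$ together never exceeds the value of the $j$th factor. Each iteration of loop $j$ consumes one $a_{l,j}$, and these are restored only on leaving that loop. So $\mu_l$ contributes at most $\mu_l(v)$ outputs. Conversely, we may read all the inputs, skip the monomials of value zero, run and restore the loops in full, and move to $\sym{done}$ after $t$ outputs.

\emph{The program.} $P$ consists of modules for $\varphi$ and $\psi$, with entries $\sym{in}_\varphi$ and $\sym{in}_\psi$, and the rules
\[ r@\sym{start}\Leftrightarrow c\qquad c\Leftrightarrow\sym{in}_\varphi\qquad c,f\Leftrightarrow\sym{in}_\psi,f\qquad r_y@\sym{start},y\Leftrightarrow c,y \]
where $y$ ranges over all the atoms of $P$ other than inputs and fuel. We count $\sym{start}$, $c$ and $\sym{done}$ as control atoms too. Every rule preserves the number of control atoms.

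The program terminates from every goal. The rules that use up an input or fuel fire finitely often. The changes of control atom made by the other rules form an acyclic graph, so they also happen finitely often. Each remaining step decreases, lexicographically, the number of primed counters and the total number of atoms.

We have $\Unf_P(r)=\{\sym{start}\Leftrightarrow\sym{in}_\varphi\}$. Let $P'$ result from the replacement. By Proposition~\ref{prop:contr}, $P'$ has the same final states as $P$, and $\QA_{P'}(G)\subseteq\QA_P(G)$ for all $G$.

Suppose that the atoms of $G$ are not of the form $\sym{start},x^v,f^n$. Then each use of $r$ in a derivation from $G$ can be replaced by a rule $r_y$. If $G$ has two or more control atoms, a suitable $y$ is always present. Otherwise $r$ can only be the first step, and $G$ itself contains a suitable $y$. So the two programs agree on $G$.

On $\sym{start},x^v,f^n$ the answers of $P'$ are given by \eqref{eq:weak}. For $n\geq1$, the program $P$ also has the corresponding answers for $\psi$. Hence $P$ and $P'$ are equivalent exactly when $\psi(v)\le\varphi(v)$ for all $v$.
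\end{proof}

\section{Conclusions}\label{sec:concl}

For a terminating program without propagation rules, unfolding and deletion match the worst-case time and space of every CHR implementation. If the program is also confluent, they produce a canonical optimal program with the same answers. With one propagation rule in the source, an optimal implementation may not exist and equivalence becomes undecidable.

The unfolding rule and weak safe replacement come from \cite{GMT08,GMTW15}, which follow work on concurrent constraint programming \cite{EGM01}. Our representation of states is close to the state equivalence of \cite{RBF09}. The construction of $P^*$ and its uniqueness are the CHR counterpart of M\'etivier's reduced term rewriting systems \cite{Met83}; see also \cite{HMSW19}. Those results concern the existence and uniqueness of a canonical system. Theorem~\ref{thm:main} compares costs, does not assume confluence, and allows competitors with auxiliary symbols and a hidden history.

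Generic goals are the critical states of Abdennadher and Fr\"uhwirth \cite{AF99}, used to remove redundant rules in \cite{AF04}. Decidability of equivalence for terminating, confluent and propagation-free programs is their result, and Corollary~\ref{cor:conf}(3) gives it a syntactic form. Theorem~\ref{thm:undec} shows that it does not extend to propagation rules when equivalence means equal answers to goals. It says nothing about comparing programs on states with arbitrary histories. For confluence, the relevance of unreachable histories was pointed out in \cite{DSS07}.

Two features of our setting should be kept in mind. First, cost is the worst case over the choice of rules, and we do not count the cost of matching or of solving built-in constraints. The super-linear speedups of runtime repeated recursion unfolding \cite{Fru23} depend on trying the most unfolded rule first, so they are compatible with our bound. Second, as in \cite{GMT08}, correctness is required on all goals, which fixes the behaviour of a program on partial inputs. The result that CHR can implement algorithms with their best known complexity \cite{SSD09} imposes no such requirement.

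For the programs considered here, a transformation that improves on unfolding must therefore restrict the goals, rely on a rule order, leave ordinary CHR, or aim at a different cost. It remains open which classes of programs with propagation rules have optimal implementations, and what unfolding can achieve under the refined semantics of \cite{DSGH04}.

\end{document}
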